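\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tv}{\widetilde{v}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\djs}{d_{\rm JS}}
\newcommand{\mnorm}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
  \vert\kern-0.25ex\vert\kern-0.25ex\vert}_\infty}

\title{Robustness of Conditional GANs via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the guarantee behind the Robust Conditional GAN (RCGAN) of Thekumparampil, Khetan, Lin, and Oh. Their main theorem concerns discriminator classes that satisfy an inclusion and a label invariance condition. It states that corrupting the labels with a confusion matrix $C$ never increases the neural network distance, and shrinks it by a factor of at most $\mnorm{C^{-1}}$. The known proof transfers the noise to the discriminator and then compares function classes. We give a shorter proof that does neither, with the same assumptions and the same constant. The label-dependent part of the distance is a supremum of sums of norms, with one norm per label, and both bounds are then the triangle inequality. The same inequality gives the total variation bounds and handles the projection discriminator directly. For missing or uncertain labels at rate $\beta$, the argument improves the known factor from $(1+\beta)/(1-\beta)$ to $1/(1-\beta)$.
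\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

A conditional generative adversarial network (GAN) learns to produce a data point $x\in\cX$ from a requested class $y\in[m]$. It is trained by making the joint distribution $Q$ of generated pairs $(x,y)$ hard to tell apart from the distribution $P$ of real pairs. When the labels are noisy, $P$ is not available. Each label $y$ has been replaced by $j$ with probability $C_{yj}$, for a row-stochastic {\em confusion matrix} $C\in\reals^{m\times m}$, and the training data follow
\begin{align}
\tP(S\times\{j\}) \;=\; \sum_{y\in[m]} C_{yj}\,P(S\times\{y\})\;,\qquad S\subseteq\cX\;.
\label{eq:noise}
\end{align}
The RCGAN of Thekumparampil, Khetan, Lin, and Oh \cite{TKLO18} sends the generated labels through the same channel and trains the resulting distribution $\tQ$ to match $\tP$.

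The justification for this design is the main theorem of that paper \cite[Theorem 2]{TKLO18}. Under a structural assumption on the class $\cF$ of discriminators, the associated distance $d_\cF$ satisfies
\begin{align*}
d_\cF(\tP,\tQ)\;\le\; d_\cF(P,Q)\;\le\;\mnorm{C^{-1}}\, d_\cF(\tP,\tQ)\;.
\end{align*}
The same bounds hold for total variation, where they are the triangle inequality for a sum of $m$ norms. This suggests a question: does the theorem for a general class $\cF$ hold for the same reason?

\bigskip
\noindent
{\bf Our contributions.}
We show that it does, and obtain a simpler proof of the main theorem at full strength (Theorem~\ref{thm:main}). The assumption on $\cF$ lets the discriminator choose, separately for each label, which of its $m$ outputs to use and with which sign. Making these choices optimally turns its objective into a sum of $m$ norms. The whole proof is this observation followed by the one-line inequality \eqref{eq:triangle}. It is written out in Appendix~\ref{app:main} and uses no outside result. Section~\ref{sec:compare} compares it with the original.

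The same argument gives the companion bounds for total variation and Jensen--Shannon divergence (Theorem~\ref{thm:tv}), the tightness of the constants (Remark~\ref{rem:tight}), and the guarantee for projection discriminators (Remark~\ref{rem:proj}). It also sharpens the guarantee of \cite{TOK19} for uncertain labels (Corollary~\ref{cor:uncertain}).

\bigskip
\noindent
{\bf Related work.}
The only earlier proof of Theorem~\ref{thm:main} that we know of is the original one \cite[Appendix E]{TKLO18}. The sequel \cite{TOK19} invokes the theorem without reproving it, and \cite{BRN22} applies the total variation version to weak supervision. Concurrently with \cite{TKLO18}, \cite{KUH19} proposed corrupting the generated labels and proved the qualitative statement that $\tP=\tQ$ forces $P=Q$ when $C$ is invertible. The original proof moves the channel from the distributions to the test functions. This device also underlies loss correction \cite{NDRT13,vRW15} and the information processing equalities of \cite{WC22}. On finite sets, \cite{vRW15} already bounds the loss of $\ell_1$ distance by the norm of an inverse of the channel.

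Both of our ingredients have precedents. In the unconditional setting, \cite{MSG17} maximizes over a linear last layer to write the distance as a dual norm of a difference of mean features. For the projection discriminator of \cite{MK18}, \cite{DSD22} notes in a simple setting that the loss compares class-wise means. Our formula \eqref{eq:formula} is of this kind, but it needs no linear layer, because the inclusion condition of \cite{TKLO18} takes its place. Inequality \eqref{eq:triangle} is a finite case of the classical fact that an operator on $\ell_1$ keeps its norm when applied to sequences of vectors. Our contribution is to see that these two facts are all the theorem requires.

\bigskip
\noindent
{\bf Notation.}
The $j$-th coordinate of a vector $v$ is $v(j)$, and $f(x,\cdot)$ is the vector $(f(x,1),\ldots,f(x,m))$. For a matrix $T$, let $\mnorm{T}=\max_y\sum_j|T_{yj}|$. We abbreviate $K=\mnorm{C^{-1}}$. Since $\mnorm{C}=1$, we have $K\ge\mnorm{C^{-1}C}=1$. As in \cite{TKLO18}, $K=\infty$ when $C$ is singular, and an upper bound containing $K$ is then vacuous. For each label $y$, define a signed measure on $\cX$ by
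\begin{align*}
\mu_y(S)\;=\;P(S\times\{y\})-Q(S\times\{y\})\;,
\end{align*}
and define $\tmu_y$ from $\tP$ and $\tQ$ in the same way. By \eqref{eq:noise}, $\tmu_j=\sum_y C_{yj}\,\mu_y$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Our first case: total variation}
\label{sec:tv}

Let $v_1,\ldots,v_m$ lie in any normed space, and put $\tv_j=\sum_y C_{yj}v_y$. If $C$ is invertible, then $v_y=\sum_j (C^{-1})_{jy}\tv_j$, and the triangle inequality gives
\begin{align}
\sum_j\|\tv_j\| \le \sum_{y,j}C_{yj}\|v_y\| = \sum_y\|v_y\|
\le \sum_{j,y}|(C^{-1})_{jy}|\,\|\tv_j\| \le K\sum_j\|\tv_j\|\;.
\label{eq:triangle}
\end{align}
The first half, $\sum_j\|\tv_j\|\le\sum_y\|v_y\|$, holds for singular $C$ as well. Taking $v_y=\mu_y$ leads to the following result, which is \cite[Theorem 1]{TKLO18} with the constant $8$ in the Jensen--Shannon bounds replaced by $2$.

\begin{theorem}
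\label{thm:tv}
For all distributions $P,Q$ on $\cX\times[m]$ and every invertible confusion matrix $C$,
\begin{align}
\dtv(\tP,\tQ)\;\le\;\dtv(P,Q)\;&\le\;K\,\dtv(\tP,\tQ)\;,\label{eq:tv}\\
\tfrac12\,\djs(\tP\,\|\,\tQ)^2\;\le\;\djs(P\,\|\,Q)\;&\le\;K\sqrt{2\,\djs(\tP\,\|\,\tQ)}\;.\label{eq:js}
\end{align}
\end{theorem}

Here $\dtv(P,Q)=\sup_S\{P(S)-Q(S)\}$, and $\djs(P\,\|\,Q)$ is the average of the Kullback--Leibler divergences of $P$ and of $Q$ from $(P+Q)/2$, with natural logarithms. The proof is in Appendix~\ref{app:tv}. The only property of total variation needed for \eqref{eq:tv} is that it is a sum over the labels of one fixed norm. Neural network distances turn out to have nearly the same form.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical analysis of RCGAN}
\label{sec:theory}

Let $\cF$ be a nonempty class of real functions on $\cX\times[m]$, each integrable under $P$ and $Q$. The main theorem of \cite{TKLO18} concerns the neural network distance of \cite{AGL17} with linear loss,
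\begin{align*}
d_\cF(P,Q)\;=\;\sup_{f\in\cF}\;\big\{\E_P f-\E_Q f\big\}\;.
\end{align*}
We allow this supremum to be infinite.

\subsection{Approximation bounds for neural network distances}

A matrix $T\in\reals^{m\times m}$ acts on functions by $(Tf)(x,y)=\sum_j T_{yj}f(x,j)$, and on classes by $T\circ\cF=\{Tf : f\in\cF\}$. The following is Assumption 1 of \cite{TKLO18} and of \cite{TOK19}.

\begin{assume}
\label{assume}
The class has the form $\cF=\{f_1+f_2+c : f_1\in\cF_1,\ f_2\in\cF_2\}$, where $c$ is an arbitrary constant and the two parts satisfy
\begin{itemize}
\item {\em inclusion:} $T\circ\cF_1\subseteq\cF_1$ whenever $\mnorm{T}=1$;
\item {\em label invariance:} $\cF_2=\{(x,y)\mapsto\alpha h(x) : h\in\mathcal{H},\ \alpha\in[0,1]\}$ for some class $\mathcal{H}$ of functions on $\cX$.
\end{itemize}
\end{assume}

No further integrability is needed below. For $f\in\cF_1$, each function $(x,y)\mapsto f(x,j)$ is again in $\cF_1$, so $f(\cdot,j)$ is integrable under the marginals $P_X$ and $Q_X$.

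\begin{theorem}[{\cite[Theorem 2]{TKLO18}}]
\label{thm:main}
Under Assumption~\ref{assume}, for all distributions $P,Q$ on $\cX\times[m]$ and every confusion matrix $C$,
\begin{align}
d_\cF(\tP,\tQ)\;\le\;d_\cF(P,Q)\;\le\;\mnorm{C^{-1}}\,d_\cF(\tP,\tQ)\;.
\label{eq:main}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It rests on the formula
\begin{align}
d_\cF(P,Q)\;=\;d_{\cF_2}(P,Q)\;+\;\sup_{f\in\cF_1}\;\sum_{y\in[m]}\Big\|\int f(x,\cdot)\,d\mu_y(x)\Big\|_\infty\;,
\label{eq:formula}
\end{align}
which has nothing to do with noise. The first term sees only the distribution of $x$, so label noise leaves it unchanged. The second is a supremum of sums to which \eqref{eq:triangle} applies. This explains why the constant in \eqref{eq:main} is the same as for total variation.

By \cite[Remark 1]{TKLO18}, there is a class for which neither bound can be improved. Formula \eqref{eq:formula} shows this for every nondegenerate class with the inclusion property, as we verify in Appendix~\ref{app:remarks}.

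\begin{remark}
\label{rem:tight}
Let $\cF=\cF_1$ satisfy the inclusion condition. Suppose that for some distributions $A,B$ on $\cX$, the number
$\delta=\sup_{f\in\cF}\|\int f(x,\cdot)\,d(A-B)(x)\|_\infty$
is positive and finite. Then for every invertible $C$, each inequality in \eqref{eq:main} is an equality for some pair with $0<d_\cF(P,Q)<\infty$.
\end{remark}

\subsection{Projection discriminators}

RCGAN is implemented with the projection discriminator \cite{MK18},
\begin{align*}
D_{V,u,\theta}(x,y)\;=\;\langle V_y,\psi_\theta(x)\rangle+\langle u,\psi'_\theta(x)\rangle\;,
\end{align*}
where $\psi_\theta$ and $\psi'_\theta$ are feature maps, $\|V_y\|_\infty\le1$ for every $y$, and $\|u\|_2\le1$. For this class the sum of norms is visible directly, so one need not check Assumption~\ref{assume} as in \cite[Remark 2]{TKLO18}. A proof of the next statement is in Appendix~\ref{app:remarks}.

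\begin{remark}
\label{rem:proj}
The class $\cF$ of projection discriminators satisfies \eqref{eq:main}, and
\begin{align}
d_\cF(P,Q)\;=\;\sup_\theta\Big\{\Big\|\int\psi'_\theta\,d(P_X-Q_X)\Big\|_2+\sum_y\Big\|\int\psi_\theta\,d\mu_y\Big\|_1\Big\}\;.
\label{eq:proj}
\end{align}
\end{remark}

\subsection{Finite samples}

Suppose the empirical distance $d_\cF(\tP_n,\tQ_n)$ is within $\epsilon$ of $d_\cF(\tP,\tQ)$. Then Theorem~\ref{thm:main} gives
\begin{align*}
d_\cF(\tP_n,\tQ_n)-\epsilon\;\le\;d_\cF(P,Q)\;\le\;K\big(d_\cF(\tP_n,\tQ_n)+\epsilon\big)\;.
\end{align*}
The finite sample result \cite[Theorem 4]{TKLO18} bounds the probability of this event by quoting \cite{AGL17}. That step is independent of how Theorem~\ref{thm:main} is proved, and we leave it unchanged.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Our second noise model: uncertain labels}
\label{sec:uncertain}

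In the model of \cite{TOK19}, only a subset $\cY\subseteq[m]$ of the labels are true classes. The others express uncertainty, such as ``missing'' or ``not class 3.'' The channel either keeps a true label or replaces it with an uncertain one.

\begin{corollary}
\label{cor:uncertain}
Let $\cF$ satisfy Assumption~\ref{assume}, let $P,Q$ be supported on $\cX\times\cY$, and let $0\le\beta<1$. Suppose that $C_{yy}\ge1-\beta$ for $y\in\cY$, and that $C_{yj}=0$ for distinct $y,j\in\cY$. Then
\begin{align*}
d_\cF(\tP,\tQ)\;\le\;d_\cF(P,Q)\;\le\;\frac{1}{1-\beta}\,d_\cF(\tP,\tQ)\;.
\end{align*}
\end{corollary}

The proof is in Appendix~\ref{app:uncertain}. In \cite[Theorems 1 and 2]{TOK19} the factor is $1/(1-\beta)$ for total variation, but $(1+\beta)/(1-\beta)$ for neural network distances. The corollary removes this gap.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with the original proof}
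\label{sec:compare}

The proof in \cite[Appendix E]{TKLO18} has three stages.
\begin{enumerate}
\item Its Lemma 4 moves the noise to the discriminator, by proving the identity $d_\cF(\tP,\tQ)=d_{C\circ\cF}(P,Q)$.
\item Its Lemma 5 proves $K^{-1}(\cF-c)\subseteq C\circ(\cF-c)\subseteq\cF-c$. This takes four inclusions. The two for $\cF_1$ use the matrices $C$ and $C^{-1}/K$. The two for $\cF_2$ use a common eigenvector of $C$ and $C^{-1}$, and closure of $\cF_2$ under scaling.
\item The inclusions are turned into inequalities by monotonicity, homogeneity, and shift invariance of $d_\cF$ as a function of $\cF$.
\end{enumerate}
The total variation bounds are proved there by a separate argument.

Our proof uses neither lemma. It forms no class that depends on $C$, and it does not rescale the label invariant part, which contributes the same number before and after the noise. A single application of \eqref{eq:triangle} gives both bounds, and the same line serves for total variation. The original argument is already elementary, so the gain lies in having fewer steps rather than in avoiding a deep tool.

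Our proof also uses less of Assumption~\ref{assume}. It needs inclusion only for the $(2m)^m$ matrices that have a single nonzero entry $\pm1$ in each row. Of $\cF_2$ it needs only that its members ignore $y$ and that $0\in\cF_2$. For instance, it applies verbatim to the class of all measurable $\{\pm1\}$-valued functions, where the inclusion $C\circ\cF\subseteq\cF$ of stage 2 fails as soon as $C$ has an entry in $(0,1)$. This example shows that the two arguments differ. We do not count it as a stronger theorem, since the conclusion for such classes also follows from \cite{TKLO18} by passing to convex hulls.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Under the assumption of \cite{TKLO18}, a neural network distance is a term that ignores the labels plus a supremum of sums of norms. Label noise fixes the first term and mixes the vectors in the second linearly, so the approximation bounds for RCGAN are the triangle inequality. Like the theorem it proves, our argument is limited to the linear loss. It would be interesting to know whether a comparable formula exists for the hinge loss used in training.

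%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:tv}}
\label{app:tv}

With the norm $\|\nu\|=\frac12|\nu|(\cX)$ on signed measures, $\dtv(P,Q)=\sum_y\|\mu_y\|$. Hence \eqref{eq:tv} is \eqref{eq:triangle} with $v_y=\mu_y$.

As in \cite{TKLO18}, we deduce \eqref{eq:js} by comparing the two divergences. The comparison is classical \cite{Lin91,Top00}, and we include its proof. Let $M=(P+Q)/2$, and write $dP/dM=1+t$ and $dQ/dM=1-t$, where $|t|\le1$. Then $\dtv(P,Q)=\E_M|t|$ and $\djs(P\,\|\,Q)=\E_M\varphi(t)$, where
\begin{align*}
\varphi(t)\;=\;\frac{(1+t)\log(1+t)+(1-t)\log(1-t)}{2}\;=\;\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}\;.
\end{align*}
The coefficients sum to $\log2<1$, so $t^2/2\le\varphi(t)\le|t|$. By Jensen's inequality, $\frac12\dtv^2\le\djs\le\dtv$ for every pair of distributions. Together with \eqref{eq:tv}, this gives
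\begin{align*}
\djs(\tP\,\|\,\tQ)&\;\le\;\dtv(\tP,\tQ)\;\le\;\dtv(P,Q)\;\le\;\sqrt{2\,\djs(P\,\|\,Q)}\;,\\
\djs(P\,\|\,Q)&\;\le\;\dtv(P,Q)\;\le\;K\,\dtv(\tP,\tQ)\;\le\;K\sqrt{2\,\djs(\tP\,\|\,\tQ)}\;,
\end{align*}
which is \eqref{eq:js}. \qed

\section{Proof of Theorem~\ref{thm:main}: the main theorem}
\label{app:main}

For $f\in\cF_1$, let $v_y=\int f(x,\cdot)\,d\mu_y(x)\in\reals^m$. Choose a coordinate $j_y$ and a sign $s_y\in\{\pm1\}$ with $s_yv_y(j_y)=\|v_y\|_\infty$. The function $g(x,y)=s_yf(x,j_y)$ is in $\cF_1$, since $g=Tf$ for a matrix $T$ with a single nonzero entry $\pm1$ in each row. Therefore
\begin{align*}
\E_Pf-\E_Qf\;=\;\sum_y v_y(y)\;\le\;\sum_y\|v_y\|_\infty\;=\;\E_Pg-\E_Qg\;\le\;d_{\cF_1}(P,Q)\;,
\end{align*}
and so $d_{\cF_1}(P,Q)=\sup_{f\in\cF_1}\sum_y\|v_y\|_\infty$. The parts $f_1$ and $f_2$ of a discriminator vary independently and constants cancel, so $d_\cF=d_{\cF_2}+d_{\cF_1}$. This proves \eqref{eq:formula}.

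Let $b=d_{\cF_2}(P,Q)$, which is nonnegative because $0\in\cF_2$. The noise does not change the distribution of $x$, so it does not change $b$, and it replaces the vectors $v_y$ by $\tv_j=\sum_yC_{yj}v_y$. Thus \eqref{eq:formula}, applied to both pairs, reads
\begin{align}
d_\cF(P,Q)=b+\sup_{f\in\cF_1}\sum_y\|v_y\|_\infty\;,\qquad
d_\cF(\tP,\tQ)=b+\sup_{f\in\cF_1}\sum_j\|\tv_j\|_\infty\;.
\label{eq:both}
\end{align}
Taking the supremum over $f$ in \eqref{eq:triangle} and adding $b\le b\le Kb$ gives \eqref{eq:main}. \qed

\section{Proof of Remarks~\ref{rem:tight} and \ref{rem:proj}}
\label{app:remarks}

\subsection{Tightness}

For a row vector $w\in\reals^m$ with $\|w\|_1=1$, let the restrictions of $P$ and $Q$ to the label $y$ be
\begin{align*}
\frac{A+B+w(y)(A-B)}{2m}\qquad\text{and}\qquad\frac{A+B-w(y)(A-B)}{2m}\;.
\end{align*}
These are nonnegative measures of mass $1/m$, so $P$ and $Q$ are distributions. We have $\mu_y=w(y)(A-B)/m$ and $\tmu_j=(wC)(j)\,(A-B)/m$. By \eqref{eq:formula},
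\begin{align*}
d_\cF(P,Q)=\frac{\delta}{m}\;,\qquad d_\cF(\tP,\tQ)=\frac{\delta}{m}\,\|wC\|_1\;.
\end{align*}
If $w$ is a standard basis vector, then $\|wC\|_1=1$, and the first inequality in \eqref{eq:main} is an equality. If $w$ is $1/K$ times a row of $C^{-1}$ of largest $\ell_1$ norm, then $\|wC\|_1=1/K$, and the second inequality is an equality. \qed

\subsection{Projection discriminators}

Fix $\theta$, and let $v_y=\int\psi_\theta\,d\mu_y$ and $a=\int\psi'_\theta\,d(P_X-Q_X)$. Then
\begin{align*}
\E_PD_{V,u,\theta}-\E_QD_{V,u,\theta}\;=\;\langle u,a\rangle+\sum_y\langle V_y,v_y\rangle\;.
\end{align*}
The maximum over $u$ and $V$ is $\|a\|_2+\sum_y\|v_y\|_1$, which proves \eqref{eq:proj}. The noise fixes $a$ and replaces the vectors $v_y$ by $\tv_j=\sum_yC_{yj}v_y$. By \eqref{eq:triangle} and $K\ge1$, the bounds \eqref{eq:main} hold for each fixed $\theta$, and they are preserved by the supremum over $\theta$. \qed

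\section{Proof of Corollary~\ref{cor:uncertain}}
\label{app:uncertain}

The first inequality is part of Theorem~\ref{thm:main}. For the second, we use the notation of Appendix~\ref{app:main}. For $y\notin\cY$ we have $v_y=0$, and hence $\tv_j=C_{jj}v_j$ for $j\in\cY$. It follows that
\begin{align*}
\sum_j\|\tv_j\|_\infty\;\ge\;\sum_{j\in\cY}C_{jj}\|v_j\|_\infty\;\ge\;(1-\beta)\sum_y\|v_y\|_\infty\;.
\end{align*}
Since also $b\ge(1-\beta)b$, equation \eqref{eq:both} gives $d_\cF(\tP,\tQ)\ge(1-\beta)\,d_\cF(P,Q)$. \qed

\end{document}
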